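# The relevance of high momenta in interacting lattice fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inference approach to renormalisation of Bény and Osborne, an observer with spatial resolution $\sigma$ may ignore the modes of a free field above a momentum $\Lambda$, because their statistical relevance decays like $e^{-\sigma^2\Lambda^2}$. We determine how far this law extends to lattice $\phi^4$ theory with positive bare mass, in $d\ge2$ dimensions and large volume, at any positive coupling and temperature. The field is seen through a gaussian blur and white noise of strength $y\ge1$. For the classical field, with $y$ and $\Lambda\le1$ fixed, the largest relevance of a mode above $\Lambda$ is $\exp[-(2+o(1))\Lambda\sigma\sqrt{(d-1)\log\sigma}]$ as $\sigma\to\infty$, whatever the mass, temperature and coupling. We also obtain the crossover from the gaussian law, which begins at $\sigma^2\Lambda^2\simeq3d\log\sigma$. The lower bound holds for the quantum field as well. The matching upper bound is proved only classically.

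---

The renormalisation group rests on the premise that short-distance degrees of freedom matter little to a coarse observer [1]. Bény and Osborne [2,3], in work related to that of Machta et al. [4], made this premise quantitative. Alice holds a field, and Bob sees it through a channel which blurs it over a length $\sigma$ and adds noise of strength $y$. The *relevance* of a perturbation of Alice's state is the fraction of its Fisher information that reaches Bob. For a classical free field with frequencies $\omega_k$ at inverse temperature $\beta$, the mode of momentum $k$ has relevance
$$\eta_k=\frac1{1+\beta\omega_k^2\,y^2e^{\sigma^2|k|^2}}.\tag{1}$$
The same gaussian decay holds for the quantum Klein-Gordon field [2], and it is what justifies a momentum cutoff in this framework.

This paper asks how much of that decay remains when Alice's state is interacting. Our main result is a lower bound showing that, in massive lattice $\phi^4$ theory with $d\ge2$, any positive coupling replaces it by a decay which is barely faster than exponential. For the classical field we prove a matching upper bound, which fixes the leading constant in the exponent and the point at which the gaussian law ends.

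The closest earlier results concern other states or other channels. Refs. [2,5] treat interactions by expanding about a gaussian state. Ref. [6] finds gaussian decay for sums of single-site operators around a product state of spins, but its blur randomly swaps sites instead of averaging their values. Ref. [7] relates the loss of Fisher information to renormalisation group exponents. To our knowledge, the decay in momentum has not been determined for any interacting field.

The underlying mechanism is known in microscopy, where the $n$th cumulant of a fluctuating image has a point spread function narrower by $\sqrt n$ [8]. Its Fisher information was analysed for two emitters in Ref. [9]. Here the order $n$ must grow with $\sigma$, and the sources form a correlated field of arbitrary volume.

## General framework

The field lives on the torus $(\mathbb Z/L\mathbb Z)^d$, of volume $V=L^d$, with momenta in $(-\pi,\pi]^d$. We write $\phi(f)=\sum_xf_x\phi_x$ and $\hat\phi_k=V^{-1/2}\sum_xe^{ik\cdot x}\phi_x$. With $\Delta$ the nearest-neighbour laplacian, let
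$$U(\phi)=\tfrac12\bigl(\phi,(m^2-\Delta)\phi\bigr)+\tfrac\lambda4\sum_x\phi_x^4 .$$
Alice's state is $\rho\propto e^{-\beta U}$ in the classical case, and $\rho\propto e^{-\beta(U+\sum_x\pi_x^2/2)}$ in the quantum case.

Let $X$ multiply the Fourier component $k$ by $e^{-\sigma^2|k|^2/2}$. Classically, the channel $\mathcal E$ gives Bob the field
$$\psi=X\phi+y\xi,\tag{2}$$
where the $\xi_x$ are independent standard gaussians. The quantum channel is that of Ref. [2]:
$$\mathcal E^\dagger\bigl(e^{i\phi(f)+i\pi(g)}\bigr)=e^{i\phi(Xf)+i\pi(Xg)}\,e^{-\frac12y^2(f,f)-\frac12y_\pi^2(g,g)},\qquad yy_\pi\ge1 .$$
Measuring the field at its output again yields Equ. (2).

We use the scalar product $\langle A,B\rangle_\rho=\int_0^1\mathrm{Tr}(\rho^{1-s}A^\dagger\rho^sB)\,ds$, which classically is the expectation value $\langle A^*B\rangle$. The relevance of an observable $A$ with zero mean is
$$\eta(A)=\sup_B\frac{|\langle A,\mathcal E^\dagger(B)\rangle_\rho|^2}{\langle A,A\rangle_\rho\,\langle B,B\rangle_{\mathcal E(\rho)}} .\tag{3}$$
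This is the Rayleigh quotient of the operator $\mathcal E^\dagger\mathcal R_\rho^\dagger$ of Ref. [2]. For hermitian $A$, it is the ratio of Bob's Fisher information to Alice's about a weak term proportional to $A$ in the hamiltonian. We study
$$\eta_>(\Lambda)=\max_{|k|\ge\Lambda}\eta(\hat\phi_k).$$
By translation invariance, $\eta(\phi(f))$ is a weighted average of the relevances of the modes present in $f$. Hence $\eta_>(\Lambda)$ is the relevance of the most visible source that a cutoff at $\Lambda$ discards.

## Independent sites

We begin with a rough estimate, which serves only as motivation. Suppose that the $\phi_x$ are independent, with cumulants $\kappa_j$, and set
$$q=\sigma\Lambda,\qquad\nu=y^2\sigma^d .$$
Let $A$ be a wave packet of width $\sigma$ and momentum $\Lambda$. Bob can look instead at a packet of momentum $\Lambda/n$, undo the blur, and raise the result to the power $n$. This observable has variance about $n!\,\nu^ne^{q^2/n}$, and its covariance with $A$ is about $\kappa_{n+1}\sigma^d$. Equ. (3) then suggests
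$$\eta(A)\gtrsim\frac{\kappa_{n+1}^2\,\sigma^d}{n!\,\nu^n}\,e^{-q^2/n}.$$
For a gaussian state only $n=1$ contributes. But if $|\kappa_{n+1}|$ grows like $n!$, the right-hand side is roughly $y^{-2}e^{-I_n}$, where
$$I_n=\frac{q^2}n+(n-1)\log\frac\nu n .$$
Sharing the momentum among $n$ modes thus reduces the cost of the blur and raises the cost of the noise. For an even potential $n$ must be odd, so we define
$$I=\min\{I_n:\ n\text{ odd},\ 1\le n\le q\}.\tag{4}$$

## Interacting states

This strategy works in the interacting theory, and classically it achieves the optimal exponent.

**Theorem.** *Fix $d\ge2$, $m,\lambda,\beta\in(0,\infty)$ and $\delta\in(0,1)$. There is a $q_0$ with the following property. Let $y\ge1$, $0<\Lambda\le1$ and $q=\sigma\Lambda\ge q_0$, and let $L$ be sufficiently large in terms of all these parameters. Then, for both the classical and the quantum field,*
$$\eta_>(\Lambda)\ \ge\ y^{-2}e^{-(1+\delta)I}.\tag{5}$$
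*For the classical field, moreover,*
$$\eta_>(\Lambda)\ \le\ y^{-2}e^{-(1-\delta)I}.\tag{6}$$

The parameters $m$, $\lambda$ and $\beta$ affect $q_0$ but not $I$. In particular, the limits $\lambda\to0$ and $\sigma\to\infty$ do not commute.

The proof makes no expansion in $\lambda$. In Appendix A we bound the cumulants of every order from above, using the Langevin equation for a complex field, and from below at zero momentum, using the Lee-Yang theorem. In Appendix B we transfer the lower bound to a momentum just above $\Lambda$ by analyticity, and obtain Equ. (5). In Appendix C we integrate by parts about $q$ times to control every observable available to Bob, and obtain Equ. (6).

We will need the size of $I$. Since $n\le q\le\sigma\le\sqrt\nu$, we have $\frac12\log\nu\le\log(\nu/n)\le\log\nu$. For large $q$ it follows that
$$q\min\bigl(q,\sqrt{\log\nu}\bigr)\ \le\ I\ \le\ 3q\sqrt{\log\nu}.\tag{7}$$
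The first inequality uses $I_n\ge q^2/n+\frac n3\log\nu$ for $n\ge3$. The second uses the least odd $n\ge q/\sqrt{\log\nu}$. Hence $I/q\to\infty$ uniformly as $q\to\infty$, and factors $e^{O(q)}$ can be absorbed into $\delta$.

## Range of the gaussian law

In this section the field is classical, $y\ge1$, $\Lambda\le1$, and $q\to\infty$ with $L$ sufficiently large.

Suppose first that $q^2\le(3-\delta)\log\nu$. We show in Appendix C that every mode with $|k|=\Lambda$ satisfies
$$\eta(\hat\phi_k)=(1+o(1))\,\langle|\hat\phi_k|^2\rangle\,y^{-2}e^{-\sigma^2|k|^2}.\tag{8}$$
In this range Equ. (1) therefore remains asymptotically exact at any coupling, once the free propagator $1/\beta\omega_k^2$ is replaced by the interacting one.

The constant $3$ cannot be increased. If $q^2\ge(3+\delta)\log\nu$, then $I\le I_3\le(\frac13+\frac2{3+\delta})q^2$, and the bound (5) exceeds the gaussian law by a factor exponential in $q^2$. More generally, if $q^2=t\log\nu$ with $t$ fixed, then
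$$\frac I{\log\nu}\to\min_{n\text{ odd}}\Bigl(\frac tn+n-1\Bigr).$$
The optimal order jumps from $n$ to $n+2$ at $t=n(n+2)=3,15,35,\dots$

Finally, fix $\Lambda$ and $y$, and put $\Gamma=\log(\nu/q)=(d-1)\log\sigma+O(1)$. Every $I_n$ in Equ. (4) is at least $q^2/n+(n-1)\Gamma\ge2q\sqrt\Gamma-\Gamma$. The choice $n\simeq q/\sqrt\Gamma$ attains this to leading order. Hence
$$\eta_>(\Lambda)=\exp\Bigl[-(2+o(1))\,\Lambda\sigma\sqrt{(d-1)\log\sigma}\,\Bigr].\tag{9}$$
For the quantum field, the right-hand side is a lower bound.

## Renormalisation

These results do not contradict Ref. [2], whose decay estimates are stated at gaussian states. They separate two properties which coincide there for a linear observable: being made of high-momentum modes, and having no effect on the low-momentum correlation functions.

Classically, the second property still implies gaussian decay. Suppose that $A$ is orthogonal to every function of the modes $|k|<\Lambda$, and let $G=\mathcal E^\dagger(B)$. The Poincaré inequality [10] for the high modes, conditioned on the low ones, gives
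$$|\langle A^*G\rangle|^2\le(\beta m^2)^{-1}\langle|A|^2\rangle\langle|\nabla_>G|^2\rangle,$$
where $\nabla_>$ is the gradient in the high modes. Also $\nabla G=y^{-1}X\,\mathbb E_\xi[\xi B]$, and $|\mathbb E_\xi[\xi B]|^2\le\mathbb E_\xi|B|^2$ by Bessel's inequality. Therefore
$$\eta(A)\le\frac{e^{-\sigma^2\Lambda^2}}{\beta m^2y^2}.$$
Matching the low-momentum correlation functions of *all* orders thus retains the accuracy found for free fields. Dropping the high-momentum sources from the hamiltonian only achieves the accuracy (9).

## Concluding remarks

For the classical massive $\phi^4$ field in $d\ge2$ we found the leading exponent of the relevance above a cutoff $1/\sigma\ll\Lambda\le1$. At fixed $\Lambda$ and $y$ it is attained by correlations of order $\sigma/\sqrt{\log\sigma}$, and it does not depend on the strength of the interaction.

Three questions remain open. We have no upper bound for the quantum field, where Bob may also use observables which do not commute with $\phi$. Our lower bound produces some mode near $\Lambda$, and does not apply to each mode separately. Lastly, our constants depend on the bare mass, so the critical theory is not covered.

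## Appendix A: Cumulants

Throughout, $c$ and $C$ denote positive constants which depend only on $d,m,\lambda,\beta$ and on any subscript shown. They may change from line to line.

To treat both cases together, take $N$ slices $\phi^\tau$, $\tau\in\mathbb Z/N\mathbb Z$, with average $\bar\phi$. Set $\theta=\beta/N$ and $D=-\Delta-\theta^{-2}\Delta_\tau$, where $\Delta_\tau$ is the second difference in $\tau$. Let $\langle\cdot\rangle_h$ be the expectation with weight $e^{-\mathcal S+\phi^0(h)}$, where
$$\mathcal S=\theta\Bigl[\tfrac12\bigl(\phi,(m^2+D)\phi\bigr)+\tfrac\lambda4\sum_{\tau,x}(\phi^\tau_x)^4\Bigr].$$
We omit the subscript when $h=0$. The classical state is the case $N=1$.

The quantum state is obtained from the Trotter formula as $N\to\infty$ at fixed $L$. For any polynomial $P$, the quantities $\langle P(\phi^0)\rangle$ and $\langle\bar\phi(f^*)P(\phi^0)\rangle$ converge to $\mathrm{Tr}(\rho P(\phi))$ and $\langle\phi(f),P(\phi)\rangle_\rho$. Our estimates are uniform in $N$ and pass to this limit.

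We will estimate the normalised cumulants
$$c_n(h_1,\dots,h_n)=\frac1{n!}\,\partial_{h_1}\cdots\partial_{h_n}\langle\bar\phi_0\rangle_h\Big|_{h=0},$$
where $\bar\phi_0$ is the averaged field at the origin. These symmetric multilinear forms vanish for even $n$.

### Standard inequalities

The eigenvalues of $-\theta^{-2}\Delta_\tau$ are $4\theta^{-2}\sin^2(\pi j/N)\ge16j^2/\beta^2$, with $|j|\le N/2$. Hence the entries of the heat kernel obey
$$\theta^{-1}e^{t\theta^{-2}\Delta_\tau}(\tau,\tau')\le C(1+t^{-1/2}).\tag{10}$$
In particular $\phi^\tau(f)$ has variance at most $C\|f\|_2^2$ when $\lambda=0$.

By the Brascamp-Lieb inequality [10], multiplying a gaussian measure by a log-concave factor cannot increase the centred absolute moments, of order at least one, of a real linear function. So, for real $h$ and complex $f$,
$$\bigl\langle|\phi^\tau(f)-\langle\phi^\tau(f)\rangle_h|^{2n}\bigr\rangle_h\le(Cn\|f\|_2^2)^n .\tag{11}$$

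Next, let $\partial$ be the derivative which shifts every slice by a real $f$. Integration by parts gives $\langle\bar\phi(f)\,\partial\mathcal S\rangle=\|f\|_2^2$ and $\langle(\partial\mathcal S)^2\rangle=\langle\partial^2\mathcal S\rangle\le C\|f\|_2^2$. By Cauchy-Schwarz,
$$\langle|\bar\phi(f)|^2\rangle\ge c\|f\|_2^2,\tag{12}$$
and this extends to complex $f$ by adding real and imaginary parts.

Since the measure is ferromagnetic, the FKG inequality [11] shows that $\langle\phi^\tau_x\rangle_h$ is nondecreasing in real $h$. We also need the following form of the Lee-Yang theorem. If $\chi\ge0$ and $\mathrm{Re}\,z>0$, then
$$\langle e^{z\phi^0(\chi)}\rangle\ne0\quad\text{and}\quad\mathrm{Re}\,\langle\phi^\tau_x\rangle_{z\chi}\ge0 .\tag{13}$$

To see this, recall that the partition function of an Ising ferromagnet is nonzero when all fields have positive real part [12]. Split it as $Z_++Z_-$ according to the value of one spin. Then $Z_+\ne0$, since it is again such a partition function, and $Z_++e^{-2w}Z_-\ne0$ for $\mathrm{Re}\,w\ge0$. Hence $|Z_-|<|Z_+|$, and the mean of that spin has positive real part.

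Our measure is a limit of positive multiples of block sums of ferromagnetic Ising spins, with locally uniform convergence of Laplace transforms [13]. Equ. (13) follows by approximating the source by $z$ times strictly positive weights and applying Hurwitz's theorem in $z$.

### Upper estimate

Let $\mu=m^2/2$, and define $R,a>0$ by $3\lambda R^2=\mu$ and $2d(e^a-1)=\mu/2$. We use the norms
$$\|f\|=\max|f_x|,\qquad\|f\|_w=\max e^{-a|x|}|f_x|,$$
where $|x|$ is the graph distance to the origin. The maxima also run over $\tau$ when it is present. We claim that
$$|c_n(h_1,\dots,h_n)|\le C^n\,\|h_1\|_w\|h_2\|\cdots\|h_n\| .\tag{14}$$

Consider the Langevin equation
$$d\Phi=-\bigl[(m^2+D)\Phi+\lambda\Phi^3-j\bigr]dt+\sqrt{2/\theta}\;dW,\qquad j^\tau_x=\theta^{-1}\delta_{\tau0}h_x,$$
with real Brownian noise $W$. For real data it has global solutions and is reversible with respect to $\langle\cdot\rangle_h$. We allow the initial value and $h$ to be complex. That such a process can be confined to a strip was observed for one variable in Ref. [14].

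Take two solutions with the same noise. As long as both satisfy $\|\mathrm{Im}\,\Phi\|\le R$, their difference $\Psi=\Phi-\Phi'$ obeys
$$\dot\Psi=-(m^2+D+b)\Psi+j-j',\qquad b=3\lambda\int_0^1(\Phi'+s\Psi)^2ds,\qquad\mathrm{Re}\,b\ge-\mu .$$
The off-diagonal entries of $-D$ are nonnegative, so entrywise
$$\tfrac d{dt}|\Psi|\le-(\mu+D)|\Psi|+|j-j'| .$$
The matrix $e^{-tD}$ is stochastic, and $\Delta e^{a|x|}\le\frac\mu2e^{a|x|}$. Using Equ. (10) for the source, we obtain a constant $C_0$ such that
$$\begin{aligned}\|\Psi(t)\|&\le e^{-\mu t}\|\Psi(0)\|+C_0\|h-h'\|,\\ \|\Psi(t)\|_w&\le e^{-\mu t/2}\|\Psi(0)\|_w+C_0\|h-h'\|_w .\end{aligned}\tag{15}$$

Compare $\Phi$ with the solution whose data are the real parts of its own. If $\|\mathrm{Im}\,\Phi(0)\|+C_0\|\mathrm{Im}\,h\|<R$, then Equ. (15) shows that $\Phi$ neither leaves the strip nor diverges. It is then holomorphic in its data at all times.

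Now start from $\Phi(0)=0$ with $\|h\|<R/C_0$. The functions $h\mapsto\mathbb E\,\bar\Phi_0(t)$ are holomorphic, and $C_0$-Lipschitz for $\|\cdot\|_w$. For real $h$ they converge to $\langle\bar\phi_0\rangle_h$ as $t\to\infty$, by comparison with the stationary solution. By Vitali's theorem, $\langle\bar\phi_0\rangle_h$ extends holomorphically to this polydisc with $|\partial_{h_1}\langle\bar\phi_0\rangle_h|\le C_0\|h_1\|_w$. Cauchy's estimate in the other directions, with radii $R/(C_0n\|h_i\|)$, proves Equ. (14), since $n^n/n!\le e^n$.

### Lower estimate

Let $\sigma\ge1$, $L\ge2\pi\sigma$ and $J=\lceil L/2\pi\sigma\rceil$. We use the Fejér window
$$\chi_x=\prod_{l=1}^d\Bigl|\frac1J\sum_{j=0}^{J-1}e^{2\pi ijx_l/L}\Bigr|^2 .$$
It satisfies $0\le\chi\le1$, and all its momenta have components smaller than $1/\sigma$ in absolute value. By Parseval's identity, $\sum\chi_x=(L/J)^d\le C\sigma^d$ and $\sum\chi_x^2\ge(2L/3J)^d\ge c\sigma^d$.

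Write $g(z)=\langle\bar\phi(\chi)\rangle_{z\chi}=\sum_ng_nz^n$. We claim that
$$|g_n|\ge c^n\sigma^d\quad\text{for every odd }n.\tag{16}$$
Following Newman [15], we express these coefficients as moments of a positive measure.

The function $g$ is meromorphic, odd, real on the real axis and regular at $0$. By Equ. (13) it has nonnegative real part in the right half-plane. Its Herglotz representation therefore reads
$$g(z)=\int_{[0,\infty)}\frac{z\,d\gamma(u)}{1+uz^2},$$
with $\gamma$ finite, positive and compactly supported. Thus $|g_{2j+1}|=\int u^jd\gamma$. By invariance under shifts of $\tau$ and Equ. (12), the total mass is $g_1=\langle\bar\phi(\chi)^2\rangle\ge c\sigma^d$.

It remains to show that this mass does not concentrate at $u=0$, as it does for a free field. Let $M_\tau\ge0$ be the mean of $\phi^\tau_x$ in the uniform source $h=t>0$, and let $\bar M$ be its average over $\tau$. Integrating by parts along the constant field gives
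$$t=\theta\sum_\tau\bigl\langle m^2\phi^\tau_x+\lambda(\phi^\tau_x)^3\bigr\rangle_t\ \ge\ \lambda\theta\sum_\tau(M_\tau^3-C)\ \ge\ \lambda\beta(\bar M^3-C).$$
Here we used Equ. (11) for the third centred moment, and then Jensen's inequality. Monotonicity in the source yields $g(t)\le\bar M\sum_x\chi_x\le C\sigma^d(1+t)^{1/3}$.

We can therefore fix a constant $t$ with $g(t)\le tg_1/4$. Then $\gamma([0,t^{-2}])\le2g(t)/t\le g_1/2$. Hence $|g_{2j+1}|\ge t^{-2j}g_1/2$, which is Equ. (16).

## Appendix B: Lower bound

Fix $0<\epsilon\le\frac12$ and assume $q\ge1/\epsilon$. Let $n$ attain the minimum in Equ. (4). For complex $s$ define
$$F(s)=\sum_x\chi_x\,c_n(h^x,\dots,h^x),\qquad h^x_z=\chi_{x+z}\,e^{isz_1/n},$$
where the coordinate $z_1$ is taken in $(-L/2,L/2]$. This function is entire, and $F(0)=g_n$.

We first show that
$$|F(s)|\le C^n\sigma^d\quad\text{for }|\mathrm{Im}\,s|\le a.\tag{17}$$
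Fix $x$ and replace $s/n$ by a separate variable $p_i$ in each argument of $c_n$. The result is a trigonometric polynomial in $p$. By the three-lines theorem, the logarithm of its maximum modulus over $\mathrm{Re}\,p$ is convex in $\mathrm{Im}\,p$. By Equ. (14) and symmetry, this maximum is at most $C^n$ when one $p_i$ has imaginary part $\mathrm{Im}\,s$ and the others are real. The point where all imaginary parts equal $\mathrm{Im}\,s/n$ is the average of these $n$ points. Summing over $x$ gives Equ. (17).

Now consider the strip $|\mathrm{Im}\,s|<a\Lambda$, slit along $[(1+\epsilon)\Lambda,(1+2\epsilon)\Lambda]$. The harmonic measure $\alpha>0$ of the slit, seen from $0$, is independent of $\Lambda$ by scaling. The two-constants theorem gives
$$|F(0)|\le\bigl(\max_{\rm slit}|F|\bigr)^\alpha\,(C^n\sigma^d)^{1-\alpha}.$$
With Equ. (16), this yields a point $s$ on the slit where
$$|F(s)|\ge c_\epsilon^n\sigma^d.\tag{18}$$
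By Equ. (17), $F'$ is bounded on the real axis uniformly in $L$. So for large $L$ we may take $s\in(2\pi n/L)\mathbb Z$, after decreasing $c_\epsilon$.

We use the observables
$$A=\phi(\chi e^{isx_1}),\qquad B=\psi(f)^n,\qquad\text{where}\quad f=X^{-1}h,\quad h=\chi e^{isx_1/n}.$$
Since $1/\sigma\le\epsilon\Lambda$, all momenta in $A$ have first component in $(\Lambda,3)$. Hence $\eta_>(\Lambda)\ge\eta(A)$.

Since $n/\sigma\le\Lambda$, all momenta in $h$ and $f$ have first component in $(0,3/n)$. No nonempty sum of at most $n$ of them vanishes modulo $2\pi$. Translation invariance then gives
$$\mathbb E\,\xi(f)^j=\langle\phi^0(h)^j\rangle=0\quad\text{for }1\le j\le n .$$
The first of these identities implies $\mathcal E^\dagger(B)=\phi(h)^n$. The second removes all disconnected terms when the following moment is expanded in cumulants:
$$\langle A,\mathcal E^\dagger(B)\rangle_\rho=\bigl\langle\bar\phi(\chi e^{-isx_1})\,\phi^0(h)^n\bigr\rangle=n!\,F(s).$$

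For a normal operator, $\langle B,B\rangle$ is at most the expectation value of $B^\dagger B$, because the logarithmic mean is at most the arithmetic mean. Also $\|f\|_2^2\le C\sigma^d\exp[(\sigma s/n+\sqrt d)^2]$. Since $\psi(f)=\phi(h)+y\xi(f)$ and $n\le q$, Equ. (11) gives
$$\langle A,A\rangle_\rho\le C\sigma^d,\qquad\langle B,B\rangle_{\mathcal E(\rho)}\le(Cn\nu)^n\,e^{(1+2\epsilon)^2q^2/n+Cq}.$$
We insert these bounds and Equ. (18) into Equ. (3). Using $n!\ge(n/e)^n$ and $\sigma^d/\nu=y^{-2}$, we find
$$\eta_>(\Lambda)\ \ge\ y^{-2}\Bigl(\frac n\nu\Bigr)^{n-1}e^{-(1+2\epsilon)^2q^2/n-C_\epsilon q}\ \ge\ y^{-2}e^{-(1+2\epsilon)^2I-C_\epsilon q}.$$
By Equ. (7), choosing $\epsilon$ small and then $q_0$ large proves Equ. (5).

## Appendix C: Upper bound

Here $N=1$, the Langevin equation has no source, and $L\ge\sigma$. We use the covariance representation of Helffer and Sjöstrand [16] to generate a cumulant expansion of the type introduced by Barbour [17]. Moving the resulting derivatives onto the gaussian noise follows Fathi's treatment of higher-order Stein kernels [18]. What we need in addition is a local bound on the remainder which grows slowly with the order.

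### Integration by parts

For $u$ holomorphic on the strip $\|\mathrm{Im}\,\phi\|<r$, define
$$[u]_r=\sup_{\|\mathrm{Im}\,\phi\|<r}\ \sum_xe^{a|x|}\,|\partial_xu(\phi)| .$$
This is the Lipschitz constant of $u$ for $\|\cdot\|_w$. When it is finite, let $P_tu(\phi)=\mathbb E\,u(\Phi(t))$ with $\Phi(0)=\phi$, and set
$$K_xu=\frac1\beta\int_0^\infty\partial_xP_tu\,dt,\qquad K_h=\sum_xh_xK_x .$$
Let $G$ be smooth and bounded, with bounded derivatives. Reversibility gives $\frac d{dt}\langle G\,P_tu\rangle=-\beta^{-1}\langle\nabla G\cdot\nabla P_tu\rangle$, and hence
$$\langle uG\rangle=\langle u\rangle\langle G\rangle+\sum_x\langle K_xu\;\partial_xG\rangle .\tag{19}$$

Take $R/4\le r\le R/2$. By Equ. (15), $P_tu$ is holomorphic on the wider strip of half-width $r_t=\min(re^{\mu t},R)$, and $[P_tu]_{r_t}\le e^{-\mu t/2}[u]_r$. We have $r_t-r\ge c\min(t,1)$. For $0<\ell<r$, Cauchy's estimate in the direction $h$ therefore gives
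$$[K_hu]_{r-\ell}\le\frac{\|h\|\,[u]_r}\beta\int_0^\infty\frac{e^{-\mu t/2}\,dt}{\ell+c\min(t,1)}\le C\log(2+1/\ell)\,\|h\|\,[u]_r .$$

Let $M=\lfloor q\rfloor$, and let $u(h_1,\dots,h_M;\phi)$ denote $K_{h_M}\cdots K_{h_1}\phi_0$ minus its mean. We apply the last bound $M$ times with $\ell=R/4M$, starting from $[\phi_0]_{R/2}=1$. This yields
$$[u(h_1,\dots,h_M;\cdot)]_{R/4}\le(C\log M)^M\prod_i\|h_i\| .\tag{20}$$

Iterating Equ. (19) gives
$$\langle\phi_0G\rangle=\sum_{n=1}^M\langle c_n(\nabla,\dots,\nabla)G\rangle+\langle u(\nabla,\dots,\nabla;\phi)G\rangle,\tag{21}$$
where the derivatives act only on $G$. To identify the coefficients as the $c_n$ of Appendix A, take $G=e^{it\phi(h)}$, divide by $\langle G\rangle$ and compare powers of $t$. The last term is $o(t^M)$ because $u$ has mean zero.

### Wick expansion

Let $B$ be any bounded function of $\psi$, and put $G=\mathcal E^\dagger(B)=\mathbb E_\xi B(X\phi+y\xi)$. Such $B$ suffice in Equ. (3) by density. A shift of $\phi$ can be absorbed into $\xi$, so that
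$$\partial_{x_1}\cdots\partial_{x_n}G=\mathbb E_\xi\bigl[B(\psi)\,{:}\zeta_{x_1}\cdots\zeta_{x_n}{:}\bigr],\qquad\zeta=X\xi/y,$$
where the colons denote Wick ordering of the gaussian field $\zeta$. Equ. (21) becomes $\langle\phi_0G\rangle=\mathbb E[Q_0B(\psi)]$, with
$$Q_0=\sum_{n=1}^M{:}c_n(\zeta,\dots,\zeta){:}\;+\;{:}u(\zeta,\dots,\zeta;\phi){:}\,.$$
Let $Q_x$ be its translates. By Cauchy-Schwarz,
$$\langle|\hat\phi_k|^2\rangle\,\eta(\hat\phi_k)\le\mathbb E\Bigl|V^{-1/2}\sum_xe^{-ik\cdot x}Q_x\Bigr|^2=\sum_{n\le M,\ n\text{ odd}}T_n+T_{\rm rem}.\tag{22}$$
Here $T_n$ and $T_{\rm rem}$ are the squared norms of the separate terms. They are orthogonal because Wick products of different orders are, and because $u$ has mean zero in $\phi$, which is independent of $\zeta$.

Write $\zeta=\sum_p\zeta_pe_p$ with $e_p(x)=e^{ip\cdot x}$, so that $\mathbb E|\zeta_p|^2=v_p:=e^{-\sigma^2|p|^2}/(y^2V)$. Wick's theorem gives
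$$T_n=n!\,V\sum_{p_1+\dots+p_n\equiv k}|c_n(e_{p_1},\dots,e_{p_n})|^2\,v_{p_1}\cdots v_{p_n},$$
where the congruence is modulo $2\pi$.

Suppose that $|k|\ge\Lambda$. Since $k$ is a shortest vector in its congruence class, every term has $\sigma^2\sum_i|p_i|^2\ge q^2/n$. We apply this to a fraction $1-\epsilon$ of the exponent. The remaining fraction is summed over $p_1,\dots,p_{n-1}$ using $V^{-1}\sum_pe^{-\epsilon\sigma^2|p|^2}\le C_\epsilon\sigma^{-d}$. With Equ. (14) and $n!\le n^{n-1}$, we obtain
$$T_n\le C_\epsilon^n\,y^{-2}\Bigl(\frac n\nu\Bigr)^{n-1}e^{-(1-\epsilon)q^2/n}\le C_\epsilon^n\,y^{-2}e^{-(1-\epsilon)I_n}.\tag{23}$$

For the remainder, Wick's theorem at fixed $\phi$ gives
$$T_{\rm rem}\le M!\sum_{p_1,\dots,p_M}v_{p_1}\cdots v_{p_M}\,\langle|Y_p|^2\rangle,$$
where
$$Y_p=V^{-1/2}\sum_xe^{i(\sum_jp_j-k)\cdot x}\,u(e_{p_1},\dots,e_{p_M};\phi_{x+\cdot}).$$
Each $Y_p$ has mean zero, and Equ. (20) implies
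$$|\partial_zY_p|\le V^{-1/2}(C\log M)^M\sum_xe^{-a|z-x|}.$$
The Poincaré inequality $\langle|Y_p|^2\rangle\le(\beta m^2)^{-1}\langle|\nabla Y_p|^2\rangle$ [10] then bounds $\langle|Y_p|^2\rangle$ by $(C\log M)^{2M}$. Since $\sum_pv_p\le C/\nu$ and $M\le\sqrt\nu$, for large $q$ we have
$$T_{\rm rem}\le(C\log M)^{2M}\,\nu^{-1}(M/\nu)^{M-1}\le y^{-2}\nu^{-q/3}.\tag{24}$$
By Equ. (7), this is at most $y^{-2}e^{-I}$.

Equs. (12) and (22)–(24) together give $\eta(\hat\phi_k)\le y^{-2}e^{-(1-\epsilon)I+C_\epsilon q}$ for all $|k|\ge\Lambda$. Taking $\epsilon=\delta/2$ and $q_0$ large proves Equ. (6).

### The gaussian range

It remains to prove Equ. (8). Let $|k|=\Lambda$ and $q^2\le(3-\delta)\log\nu$. Write $S_k=\langle|\hat\phi_k|^2\rangle=c_1(e_k)$, which lies between $c$ and $C$ by Equs. (11) and (12). Then $T_1=S_k^2\,y^{-2}e^{-q^2}$ exactly.

For $n\ge3$ we have $1-(1-\epsilon)/n\le(n-1)(1+\epsilon)/3$. With $\epsilon=\delta/3$, the first bound in Equ. (23) therefore gives
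$$T_n/T_1\le C_\delta^n\bigl(n\,\nu^{-\delta^2/9}\bigr)^{n-1}.$$
As $n\le q\le\sqrt{3\log\nu}$, the sum of these ratios tends to zero. So does $T_{\rm rem}/T_1$, by Equ. (24). Equ. (22) thus gives $\eta(\hat\phi_k)\le(1+o(1))S_k\,y^{-2}e^{-q^2}$.

Conversely, the choice $B=\hat\psi_k$ in Equ. (3) gives $\eta(\hat\phi_k)\ge S_k/(S_k+y^2e^{q^2})$. The two bounds agree to leading order, which proves Equ. (8).
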